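\documentclass{siamltex}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ran}{\mathsf{Ran}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\ub}{\bar{u}}

\title{Size-independent model reduction for port-Hamiltonian networks of smooth convex elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a structure-preserving reduction method for nonlinear port-Hamiltonian networks whose accuracy and online cost are both bounded in advance. The networks have an energy assembled from uniformly convex elements with bounded, Lipschitz Hessians, an arbitrary interconnection of bounded norm, and either uniform damping or a finite time horizon. Two linear matrix equations supply the projection basis and the probabilities with which nonlinear elements are sampled; no snapshots are used. With probability at least $5/8$, the result is a port-Hamiltonian model with $O(\varepsilon^{-1})$ states and $O(\varepsilon^{-1}\log\varepsilon^{-1})$ nonlinear elements whose output error, starting from rest, is at most $\varepsilon$ over the whole horizon for every input of energy at most $E$. The constants grow exponentially with $E$, but do not depend on the size or topology of the network. Examples with logarithmically many ports show that, up to logarithmic factors, no subspace approximates the states at a better rate, and every surrogate must retain $\varepsilon^{-1}$ bits about the element laws. They also show that without the Lipschitz bound on the Hessians, a surrogate of any kind may need $\exp(c\,\varepsilon^{-1/5})$ bits.
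\end{abstract}

\begin{keywords}
nonlinear model reduction, port-Hamiltonian systems, hyper-reduction, Gramians, a priori error bounds, lower bounds
\end{keywords}

\begin{AMS}
93A15, 93B11, 65P10, 41A46
\end{AMS}

\section{Introduction and Background}

Circuits, lattices and other physical networks are assembled from a great many simple components, while their surroundings reach them through a few ports. A reduced model is meant to stand in for such a network inside a larger simulation. It should therefore be passive, cheap to evaluate, and accurate for whichever input the rest of the simulation produces. Chaturantabut, Beattie and Gugercin \cite{CBG} showed how to secure the first two properties for nonlinear port-Hamiltonian systems. We show that for networks of smooth convex elements, with uniform damping or on a finite horizon, all three can be guaranteed together for inputs of bounded energy, at an online cost that does not depend on the size of the network.

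\subsection{Port-Hamiltonian networks}\label{sec:setting}
We consider systems
\begin{equation}\label{fom}
\dot x=(J-R)\nabla H(x)+Bu,\qquad y=B^T\nabla H(x),\qquad x(0)=0,
\end{equation}
with state $x\in\R^n$, constant matrices $J=-J^T$, $R=R^T\succeq0$ and $B\in\R^{n\times p}$, and a Hamiltonian assembled from $N$ elements:
\begin{equation}\label{ham}
H(x)=\tfrac12x^TQx+\sum_{k=1}^Nh_k(C_k^Tx),\qquad Q\succ0,\quad C_k\in\R^{n\times d}.
\end{equation}
Each \emph{element law} $h_k\in C^2(\R^d)$ vanishes at the origin together with its gradient and Hessian. Nonlinear capacitors, inductors and springs have $d=1$. The change of variables $x\mapsto Q^{1/2}x$ preserves the form (\ref{fom})--(\ref{ham}), so we take $Q=I$. We write $A=J-R$, and use $|\cdot|$ and $\|\cdot\|$ for the Euclidean and spectral norms. We assume, for some $0<\mu\le1$ and $M>0$ and for all $k,\xi,\xi'$:
\begin{itemize}
\item[(A1)] $\|A\|\le1$, $\ \|B\|_F\le1$, and $\sum_kC_kC_k^T\preceq I$;
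\item[(A2)] $\mu I\preceq I+\nabla^2h_k(\xi)\preceq\mu^{-1}I$;
\item[(A3)] $\|\nabla^2h_k(\xi)-\nabla^2h_k(\xi')\|\le M|\xi-\xi'|$.
\end{itemize}
Condition (A1) fixes the units. Condition (A2) says that the energy of each element is uniformly convex, and it implies $\mu I\preceq\nabla^2H\preceq\mu^{-1}I$. The nonlinearity need not be small, and no sparsity or spatial structure is required. Time ranges over $[0,T)$, in one of two regimes:
\begin{itemize}
\item[(D)] uniform damping: $R\succeq\rho I$ with $0<\rho\le1$, and $T=\infty$;
\item[(F)] finite horizon: $R\succeq0$, and $T<\infty$.
\end{itemize}

The \emph{parameters} are $\mu$, $M$, $d$, and either $\rho$ or $T$. An input has \emph{level} $E$ if
\begin{equation}\label{level}
\int_s^t|u|^2\le E+P\,(t-s)\qquad\text{for }0\le s\le t<T.
\end{equation}
Here $P\in(0,1]$ depends only on the parameters and is fixed in Lemma \ref{lem:gronwall}, while $E\ge0$ is arbitrary. This includes all inputs with $\|u\|_{L^2}^2\le E$, and also persistent inputs of small mean power. The symbol $K_0$ denotes constants that depend only on the parameters, and $K$ denotes constants of the form $\exp(K_0(1+E))$. Both may change from line to line. \emph{Neither depends on $n$, $N$ or $p$.}

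\subsection{Reduced models and their cost}
Given $V\in\R^{n\times r}$ with orthonormal columns and weights $w_k\ge0$, consider
\begin{equation}\label{rom}
\begin{array}{c}
\dot x_r=(J_r-R_r)\nabla\widehat H_r(x_r)+B_ru,\qquad y_r=B_r^T\nabla\widehat H_r(x_r),\qquad x_r(0)=0,\\[2mm]
\displaystyle\widehat H_r(x_r)=\tfrac12|x_r|^2+\sum_kw_k\,h_k(C_k^TVx_r),
\end{array}
\end{equation}
where $J_r=V^TJV$, $R_r=V^TRV$ and $B_r=V^TB$. When all $w_k=1$, this is the structure-preserving projection of \cite{CBG} with test basis $W=QV$, and every element must still be evaluated. When only $m$ weights are nonzero, the right-hand side costs $m$ element evaluations and $O(r(r+md+p))$ arithmetic operations. For this second stage, known as hyper-reduction, \cite{CBG} uses a symmetrized form of the discrete empirical interpolation method (\textsc{deim}) \cite{DEIM}. Positive weights as in (\ref{rom}) go back to \cite{AKJ,ECSW}, and were applied to port-Hamiltonian systems in \cite{LM}.

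The question is how large $r$ and $m$ must be. The error bounds of \cite{CBG}, and those for the gradient-preserving method of \cite{PV}, are expressed through projection and interpolation errors associated with the trajectory being approximated. They do not say whether a small model can make those errors small for all inputs. Nonlinear trial manifolds \cite{GM,Schulze} enlarge the class of structure-preserving models. Incremental balanced truncation \cite{BWSN} has an error bound for all inputs, provided that suitable incremental energy functions can be found. For quadratic-bilinear systems there are algebraic Gramians \cite{BG} and, recently, error bounds under a convergence condition on the input \cite{Red26}. We know of no earlier result that bounds both $r$ and $m$ independently of $n$ and $N$, uniformly over inputs.

In \S\ref{sec:gram} we construct an ellipsoid of bounded trace that contains, up to scaling, all trajectories with inputs of a given level. In \S\ref{sec:sample} we use it to choose $V$ and $w$. The main result, Theorem \ref{thm:main}, states that under the assumptions of \S\ref{sec:setting}, with probability at least $5/8$, the model has
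$$
r\le K\varepsilon^{-1},\qquad m\le K\varepsilon^{-1}\log\varepsilon^{-1},\qquad \sup_t|y-y_r|\le\varepsilon,\qquad\sup_t|x-Vx_r|\le\sqrt\varepsilon
$$
for all inputs of level $E$ at once. In \S\ref{sec:lower} we show that in the worst case, up to logarithms, this $r$ is necessary for the state accuracy, and this many bits about the element laws are necessary for the output accuracy. We also show there that (A3) cannot be dropped.

\section{Reduction subspaces without snapshots}\label{sec:gram}

The $\mathcal H_2^\varepsilon$ bases of \cite{CBG} are computed from the linearized system, and so need no training input. Their motivation is limited to small signals. We keep the idea of using linear data alone, but add one piece of information: where the nonlinear elements are attached.

Let $F(x)=\nabla H(x)-x=\sum_kC_k\nabla h_k(C_k^Tx)$. For any two states,
\begin{equation}\label{secant}
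F(x)-F(x')=D(x,x')(x-x'),\qquad D(x,x')=\sum_kC_kD_kC_k^T,
\end{equation}
where $D_k$ is the mean of $\nabla^2h_k$ over the segment from $C_k^Tx'$ to $C_k^Tx$. The matrix $D(x,x')$ is symmetric with norm at most $\mu^{-1}$. By (A3), $\|D_k\|\le M(|C_k^Tx|+|C_k^Tx'|)$, and then by (A1),
\begin{equation}\label{l2}
\Big(\sum_k\|D_k\|^2\Big)^{1/2}\le M(|x|+|x'|).
\end{equation}
Thus each trajectory solves a bilinear system whose auxiliary inputs $D_k(t)$ have a total size controlled by the stored energy, however large $N$ is.

Gramians of bilinear systems solve generalized Lyapunov equations \cite{BD}. Redmann \cite[Corollary 4.2]{Red21} proved that they bound the reachable states up to a factor exponential in the input energy. Theorem \ref{thm:ellipsoid} below is an estimate of that kind. The network structure adds an \emph{a priori} bound on the auxiliary inputs and a dimension-free bound on the trace.

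\subsection{Network Gramians}
Put $A_+=A$ and $A_-=A^T$, and define the following quantities:
$$
\begin{array}{c|ccccc}
 & S_\pm & \gamma & \alpha & \kappa & c\\ \hline
\text{(D)} & (1+\rho^2/2)^{1/2}(I+\rho A_\pm) & \rho^2/4 & -\rho/6 & 2/\rho & \rho/24\\
\text{(F)} & A_\pm/\sqrt2 & 1/4 & 2 & 2 & 1
\end{array}
$$
With $\theta=\gamma/d$, the \emph{network Gramians} $X_+$ and $X_-$ are the solutions of
\begin{equation}\label{gram}
X_\pm=BB^T+S_\pm X_\pm S_\pm^T+\theta\sum_k\tr(C_k^TX_\pm C_k)\,C_kC_k^T .
\end{equation}
These equations are linear, and the laws $h_k$ do not appear in them.

For $X\succeq0$, let $\|z\|_X=\sup\{\zeta^Tz:\zeta^TX\zeta\le1\}$. This is finite exactly on $\Ran(X)$, where it is the norm of the inner product $\langle z,z'\rangle_X=z^TX^\dagger z'$.

\begin{lemma}\label{lem:gram}
Each equation (\ref{gram}) has a unique positive semidefinite solution $X=X_\pm$, and $\tr X\le1/\gamma$. For all $z\in\Ran(X)$, $v\in\R^p$ and $x,x'\in\R^n$,
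\begin{gather}
\|Bv\|_X\le|v|,\qquad\|A_\pm z\|_X\le\kappa\|z\|_X,\qquad\langle z,A_\pm z\rangle_X\le\alpha\|z\|_X^2,\label{lin}\\
\|D(x,x')z\|_X\le\theta^{-1/2}M(|x|+|x'|)\,\|z\|_X.\label{mult}
\end{gather}
In particular, $\Ran(X)$ contains $\Ran(B)$ and is invariant under $A_\pm$ and $D(x,x')$.
\end{lemma}

\begin{proof}
In regime (D),
$$
|(I+\rho A_\pm)z|^2=|z|^2-2\rho z^TRz+\rho^2|A_\pm z|^2\le(1-\rho^2)|z|^2 .
$$
Hence $\|S_\pm\|^2\le1-2\gamma$ in both regimes. Write (\ref{gram}) as $X=BB^T+\mathcal M(X)$. The linear map $\mathcal M$ preserves positive semidefiniteness. By (A1) we have $\|C_k\|_F^2\le d$, and for $X\succeq0$,
$$
\tr\mathcal M(X)\le(1-2\gamma)\tr X+\theta d\sum_k\tr(C_k^TXC_k)\le(1-\gamma)\tr X .
$$
So the unique positive semidefinite solution is $X=\sum_{j\ge0}\mathcal M^j(BB^T)$, and its trace is at most $1/\gamma$.

Each of the three terms on the right of (\ref{gram}) is $\preceq X$. Let $\zeta^TX\zeta\le1$. The first term gives $\zeta^TBv\le|v|$. The second gives
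$$
\zeta^TS_\pm z\le(\zeta^TS_\pm XS_\pm^T\zeta)^{1/2}\|z\|_X\le\|z\|_X .
$$
This proves (\ref{lin}) in regime (F). In regime (D) it says that
$$
\|(I+\rho A_\pm)z\|_X\le(1+\rho^2/2)^{-1/2}\|z\|_X\le(1-\rho^2/6)\|z\|_X,
$$
and (\ref{lin}) again follows. Finally, $|C_k^Tz|^2\le\tr(C_k^TXC_k)\|z\|_X^2$, so the Cauchy--Schwarz inequality gives
$$
\zeta^TD(x,x')z\le\Big(\sum_k\|D_k\|^2\Big)^{1/2}\Big(\sum_k\tr(C_k^TXC_k)\,|C_k^T\zeta|^2\Big)^{1/2}\|z\|_X .
$$
By the third term of (\ref{gram}), the middle factor is at most $\theta^{-1/2}$. Now (\ref{l2}) gives (\ref{mult}).
\end{proof}

\subsection{An \emph{a priori} bound for trajectories}
All errors will be measured against the fading average
$$
\ub(t)=\int_0^te^{-c(t-s)}|u(s)|\,ds .
$$
For an input of level $E$, summing over unit intervals shows that $\ub\le K$. Fubini's theorem gives
\begin{equation}\label{conv}
\int_0^te^{-2c(t-s)}\big(\ub(s)+|u(s)|\big)\,ds\le(1+c^{-1})\,\ub(t).
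\end{equation}
Set $M_*=\kappa\theta^{-1/2}M$, and note that $M_*\ge4M$.

\begin{lemma}\label{lem:gronwall}
The constant $P$ in (\ref{level}) can be chosen so that the following holds. Take two systems of the form (\ref{fom}), of any orders, both in the given regime and with port matrices of norm at most $1$. Suppose that their Hamiltonians vanish to first order at $0$ and have Hessians between $\frac\mu2I$ and $\frac2\mu I$. Let $\chi(t)$ be the sum of the norms of their states under an input of level $E$. Then
\begin{equation}\label{prop}
\chi(t)\le K\quad\text{and}\quad\exp\int_s^t(\alpha+M_*\chi)\le Ke^{-2c(t-s)}\qquad(0\le s\le t<T).
\end{equation}
\end{lemma}

\begin{proof}
For either system, with $f=\nabla H(x)$, the Hessian bounds give $H\ge\frac\mu4|x|^2$ and $\mu H\le|f|^2\le\frac4\mu H$.

In regime (F), take $P=1$. Then $\dot H\le|f||u|\le\frac2\mu H+\frac12|u|^2$, so $\chi^2\le K_0(1+E)$. Since $T<\infty$, this implies (\ref{prop}).

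In regime (D),
$$
\dot H\le-\rho|f|^2+|f||u|\le-\frac{\rho\mu}2H+\frac{|u|^2}{2\rho}.
$$
Variation of constants and $P\le1$ give $H\le K_0(1+E)$, and hence $\chi\le K$. Integrating the same inequality over $[s,t]$ then gives
$$
\int_s^t\chi^2\le K_1\big(1+E+P(t-s)\big),
$$
where $K_1$ depends only on $\mu$ and $\rho$. Use $M_*\chi\le\rho/24+6M_*^2\chi^2/\rho$, and choose $P\le1$ so that $6M_*^2K_1P/\rho\le\rho/24$. The integral in (\ref{prop}) is then at most $K_0(1+E)-\frac\rho{12}(t-s)$.
\end{proof}

We use the lemma in the following way. Suppose that $\dot z=\mathcal A(t)z+g$ in a finite-dimensional inner product space, and that $\langle\zeta,\mathcal A(t)\zeta\rangle\le(\alpha+M_*\chi(t))\|\zeta\|^2$ for all $\zeta$. The propagator from $s$ to $t$ then has norm at most $Ke^{-2c(t-s)}$. By (\ref{conv}),
\begin{equation}\label{duhamel}
z(0)=0\ \text{ and }\ \|g\|\le\delta\,(\ub+|u|)\qquad\Longrightarrow\qquad\|z\|\le K\delta\,\ub .
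\end{equation}

\begin{theorem}\label{thm:ellipsoid}
Assume (A1)--(A3) and either (D) or (F). For every input of level $E$, the solution of (\ref{fom}) satisfies
$$
\|x\|_{X_+}+\|F(x)\|_{X_+}\le K\ub,\qquad\text{and}\qquad\|\dot x\|_{X_+}\le K\ub+|u|\ \text{ a.e.}
$$
\end{theorem}

\begin{proof}
The state solves the linear equation $\dot x=A(I+D(x,0))x+Bu$ with $x(0)=0$. By Lemma \ref{lem:gram} it stays in $\Ran(X_+)$, and on that space
$$
\langle\zeta,A(I+D(x,0))\zeta\rangle_{X_+}\le(\alpha+M_*|x|)\|\zeta\|_{X_+}^2,\qquad\|Bu\|_{X_+}\le|u| .
$$
Apply (\ref{duhamel}), taking both systems in Lemma \ref{lem:gronwall} to be (\ref{fom}). This bounds $\|x\|_{X_+}$. The other two bounds follow from (\ref{lin}), (\ref{mult}) and $|x|\le K$.
\end{proof}

\subsection{The reduction subspace}
Fix a threshold $\tau>0$ and let $Y=X_++X_-$. Let the diagonal matrix $\Lambda$ contain the eigenvalues of $Y$ that exceed $\tau$, and let $V\in\R^{n\times r}$ contain corresponding orthonormal eigenvectors. Then $r\le2/(\gamma\tau)$. If $r=0$, the reduced output is understood to be zero.

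Put $\Pi=VV^T$ and $\Pi^\perp=I-\Pi$. Since $Y\succeq X_\pm$, we have $\|z\|_Y\le\|z\|_{X_\pm}$. Expansion in the eigenvectors of $Y$ gives
\begin{equation}\label{tails}
|\Pi^\perp z|\le\sqrt\tau\,\|z\|_Y,\qquad\|\Pi z\|_Y\le\|z\|_Y,\qquad\|\Pi z\|_Y\le|z|/\sqrt\tau .
\end{equation}
By Theorem \ref{thm:ellipsoid}, the state and the internal force $\nabla H(x)$ both stay within $K\sqrt\tau$ of $\Ran(V)$. Closeness of these two quantities to low-dimensional subspaces is the heuristic on which \cite[\S2]{CBG} is built. Here it holds for every input of level $E$.

\section{Structure-preserving model reduction with sampled elements}\label{sec:sample}

The matrix $Y$ also bounds how strongly each element can be excited. We keep the elements that can be excited strongly and sample the others.

\subsection{The sampled Hamiltonian}
Algorithm \ref{alg} gives the complete method. It uses the laws of the retained elements only.

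\begin{algorithm}[ht]
\caption{: Gramian reduction of a nonlinear port-Hamiltonian network}\label{alg}
\begin{algorithmic}[1]
\STATE Solve (\ref{gram}) for $X_+$ and $X_-$, and set $Y=X_++X_-$.
\STATE Compute the $r$ eigenvalues $\Lambda$ of $Y$ that exceed $\tau$, and their eigenvectors $V$.
\STATE With $\beta=10\mu^{-2}\log(8r+8)$, set
$$\ell_k=\|\Lambda^{1/2}V^TC_k\|_F^2,\qquad\pi_k=\min\{1,\ \beta\ell_k/\tau\}.$$
\STATE Independently for each $k$, set $w_k=1/\pi_k$ with probability $\pi_k$, and $w_k=0$ otherwise.
\STATE Return the model (\ref{rom}).
\end{algorithmic}
\end{algorithm}

By (A1), $\sum_k\ell_k\le\tr\Lambda\le2/\gamma$. Let $m$ be the number of nonzero weights, and let $\hF(x)=\sum_kw_kC_k\nabla h_k(C_k^Tx)$.

Part (b) of the next lemma is leverage score sampling, as in \cite{SS}. Part (c) uses a comparison argument familiar from statistical learning \cite{BM}. We need two published inequalities.
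\begin{itemize}
\item \emph{Matrix Bernstein} \cite[Theorem 1.4]{Tropp}. Let $Z_k$ be independent, centered, symmetric $r\times r$ matrices with $Z_k\preceq LI$ and $\|\sum_k\Ex Z_k^2\|\le v$. Then $\lambda_{\max}(\sum_kZ_k)\ge t$ with probability at most $r\exp\big(-\frac{t^2/2}{v+Lt/3}\big)$.
\item \emph{Sudakov--Fernique} \cite[Theorem 7.2.11]{Ver}. If two centered Gaussian processes satisfy $\Ex(Z_a-Z_{a'})^2\le\Ex(Z'_a-Z'_{a'})^2$ for all $a,a'$, then $\Ex\sup_aZ_a\le\Ex\sup_aZ'_a$.
\end{itemize}

\begin{lemma}\label{lem:sample}
With probability at least $5/8$, the following three statements hold together.
\begin{itemize}
\item[(a)] $m\le8\sum_k\pi_k\le16\beta/(\gamma\tau)$.
\item[(b)] $\sum_kw_kV^TC_kC_k^TV\preceq(1+\mu/2)I$.
\item[(c)] For all $q,v\in\Ran(V)$,
$$|q^T(\hF(v)-F(v))|\le K_0\,\tau\,(1+\|v\|_Y^2)\,\|v\|_Y\,\|q\|_Y .$$
\end{itemize}
\end{lemma}

\begin{proof}
Indices with $\ell_k=0$ have $V^TC_k=0$ and can be ignored. We show that each statement fails with probability at most $1/8$. For (a), this is Markov's inequality.

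For (b), let $Z_k=(w_k-1)V^TC_kC_k^TV$. This vanishes if $\pi_k=1$. Otherwise $\|V^TC_k\|^2\le\ell_k/\tau=\pi_k/\beta$. Hence $Z_k\preceq\beta^{-1}I$, and
$$
\sum_k\Ex Z_k^2\preceq\beta^{-1}\sum_kV^TC_kC_k^TV\preceq\beta^{-1}I .
$$
The matrix Bernstein inequality with $t=\mu/2$ bounds the failure probability by $r\exp(-\beta\mu^2/10)\le1/8$.

For (c), write $\nabla h_k(\xi)=\Psi_k(\xi)\xi$ with $\Psi_k(\xi)=\int_0^1\nabla^2h_k(t\xi)\,dt$. The map $\Psi_k$ is $M$-Lipschitz and vanishes at $0$. Let $G_k=\Lambda^{1/2}V^TC_k$, so that $\|G_k\|_F^2=\ell_k$. For $\varrho\ge1$ and triples $a=(a_1,a_2,a_3)$ of vectors in the unit ball of $\R^r$, define
$$
\phi_k(a)=(G_k^Ta_1)^T\,\Psi_k(\varrho\,G_k^Ta_2)\,G_k^Ta_3,\qquad\Delta(\varrho)=\sup_a\sum_k(w_k-1)\phi_k(a).
$$
Since $\phi_k$ is odd in $a_1$, $\Delta(\varrho)$ is also the supremum of the absolute value of the sum. Changing one argument at a time gives
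\begin{equation}\label{incr}
|\phi_k(a)-\phi_k(a')|^2\le3M^2\varrho^2\ell_k^2\sum_{i=1}^3|G_k^T(a_i-a_i')|^2 .
\end{equation}

Let $w'$ be an independent copy of $w$, put $\omega_k=w_k-w_k'$, and let $g_k$ be independent standard normal variables. The $\omega_k$ are independent and symmetric, and $\Ex|g_k|=\sqrt{2/\pi}$. Two applications of Jensen's inequality therefore give
$$
\Ex\Delta(\varrho)\le\Ex\sup_a\sum_k\omega_k\phi_k(a)\le\sqrt{\pi/2}\ \Ex\sup_a\sum_kg_k\omega_k\phi_k(a).
$$
Condition on $\omega$. By (\ref{incr}), the increments of the last process are dominated by those of
$$
\sqrt3\,M\varrho\sum_{i=1}^3a_i^T\sum_k\omega_k\ell_kG_k\mathbf g_{ki},
$$
where the $\mathbf g_{ki}\in\R^d$ are independent standard normal vectors. The expected supremum of this process is at most $3\sqrt3M\varrho(\sum_k\omega_k^2\ell_k^3)^{1/2}$. The Sudakov--Fernique inequality now yields
$$
\Ex\Delta(\varrho)\le10M\varrho\Big(\sum_k\operatorname{Var}(w_k)\,\ell_k^3\Big)^{1/2}.
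$$
The variance of $w_k$ is zero unless $\ell_k<\tau/\beta\le\tau$, and it is then at most $\tau/\ell_k$. Thus $\operatorname{Var}(w_k)\ell_k^3\le\tau^2\ell_k$, and $\Ex\Delta(\varrho)\le10M\varrho\,\tau\sqrt{2/\gamma}$.

Apply Markov's inequality to $\sum_{j\ge0}4^{-j}\Delta(2^j)$. With probability at least $7/8$, we have $\Delta(2^j)\le K_0\tau4^j$ for every $j\ge0$. Any nonzero $v\in\Ran(V)$ can be written $v=V\Lambda^{1/2}b$ with $|b|=\|v\|_Y$, and then $C_k^Tv=G_k^Tb$. Take the least $j\ge0$ with $2^j\ge|b|$, put $a_2=2^{-j}b$ and $a_3=b/|b|$, and let $a_1$ represent $q/\|q\|_Y$ in the same way. The left side of (c) is then at most $\Delta(2^j)\|v\|_Y\|q\|_Y$, and $4^j\le4(1+|b|^2)$.
\end{proof}

\subsection{An \emph{a priori} error bound for the sampled model}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and either (D) or (F), and let $\tau>0$. With probability at least $5/8$, the model returned by Algorithm \ref{alg} has all of the following properties.
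\begin{itemize}
\item[(i)] It is port-Hamiltonian, with $\widehat H_r\ge0$ and $\frac\mu2I\preceq\nabla^2\widehat H_r\preceq\frac2\mu I$ on $\R^r$. In particular, it is stable and passive.
\item[(ii)] Its order and its number of nonlinear elements satisfy
$$
r\le\frac{2}{\gamma\tau},\qquad m\le\frac{160\log(8r+8)}{\mu^2\gamma\,\tau}.
$$
\item[(iii)] For every $E\ge0$, every input of level $E$, and every $t\in[0,T)$,
$$
|x(t)-Vx_r(t)|\le K\sqrt\tau\ \ub(t),\qquad|y(t)-y_r(t)|\le K\tau\,\ub(t).
$$
\end{itemize}
Here $K=\exp(K_0(1+E))$, and $K_0$ depends only on $\mu$, $M$, $d$, and $\rho$ or $T$.
\end{theorem}

\begin{proof}
We work on the event of Lemma \ref{lem:sample}, which gives (ii). By (A2) and part (b) of that lemma, the eigenvalues of $\nabla^2\widehat H_r$ lie between
$$
1-(1-\mu)(1+\mu/2)\ge\mu/2\qquad\text{and}\qquad1+(\mu^{-1}-1)(1+\mu/2)\le2/\mu .
$$
Moreover $\widehat H_r$ vanishes to first order at $0$, $J_r$ is skew-symmetric, and $R_r$ inherits the lower bound of $R$. This proves (i). It also shows that Lemma \ref{lem:gronwall} applies with $\chi=|x|+|x_r|$.

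Put $\hx=Vx_r$, $f=x+F(x)$ and $\hf=\hx+\Pi\hF(\hx)$. The two systems then read
$$
\dot x=Af+Bu,\quad y=B^Tf;\qquad\quad\dot{\hx}=\Pi(A\hf+Bu),\quad y_r=B^T\hf .
$$

\emph{The state error.} Let $e_1=\Pi x-\hx\in\Ran(V)$. As in (\ref{secant}), we have $\Pi(\hF(\Pi x)-\hF(\hx))=\widehat De_1$, where $\widehat D=\sum_kw_k\Pi C_kD_kC_k^T\Pi$ and $\|D_k\|\le M\chi$. Lemma \ref{lem:sample}(b) gives $\|\widehat D\|\le\frac32M\chi$. Now
$$
f-\hf=(I+\widehat D)e_1+g,
$$
where
$$
g=\Pi^\perp f+\Pi\big(F(x)-F(\Pi x)\big)+\Pi\big(F(\Pi x)-\hF(\Pi x)\big).
$$
Each of the three terms of $g$ has norm at most $K\sqrt\tau\,\ub$. For the first two, this follows from Theorem \ref{thm:ellipsoid}, (\ref{tails}) and the Lipschitz continuity of $F$. For the third, apply Lemma \ref{lem:sample}(c) with $v=\Pi x$ and $|q|=1$, noting that $\|v\|_Y\le K\ub\le K$ and $\|q\|_Y\le\tau^{-1/2}$.

The error satisfies $\dot e_1=\Pi A(I+\widehat D)e_1+\Pi Ag$ and $e_1(0)=0$. For $\zeta\in\Ran(V)$,
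$$
\zeta^T\Pi A(I+\widehat D)\zeta\le-\zeta^TR\zeta+\tfrac32M\chi|\zeta|^2\le(\alpha+M_*\chi)|\zeta|^2 .
$$
So (\ref{duhamel}), in the Euclidean norm, gives $|e_1|\le K\sqrt\tau\,\ub$. With (\ref{tails}) we obtain
\begin{equation}\label{first}
|x-\hx|+|f-\hf|\le K\sqrt\tau\,\ub,\qquad\|\hx\|_Y\le\|x\|_Y+|e_1|/\sqrt\tau\le K\ub .
\end{equation}
The first inequality contains the state bound in (iii). The second shows that the reduced trajectory also stays in a multiple of the ellipsoid defined by $Y$.

\emph{The residuals.} Let $e=x-\hx$ and $D=D(x,\hx)$. Then
\begin{equation}\label{erreq}
f-\hf=(I+D)e+\sigma,\qquad\dot e=A(I+D)e+A\sigma+\nu,
\end{equation}
where
$$
\sigma=\Pi^\perp F(\hx)+\Pi\big(F(\hx)-\hF(\hx)\big),\qquad\nu=\Pi^\perp(A\hf+Bu)=\Pi^\perp\big(\dot x-A(f-\hf)\big).
$$
Theorem \ref{thm:ellipsoid}, (\ref{tails}) and (\ref{first}) give
$$
|\Pi^\perp F(\hx)|\le|\Pi^\perp F(x)|+\mu^{-1}|e|\le K\sqrt\tau\,\ub,\qquad|\nu|\le K\sqrt\tau\,(\ub+|u|).
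$$
Both of these vectors lie in $\Ran(\Pi^\perp)$. By (\ref{tails}), pairing them with $q\in\Ran(Y)$ therefore contributes a further factor $\sqrt\tau\|q\|_Y$. The remaining part of $\sigma$ is controlled by Lemma \ref{lem:sample}(c), applied to $\Pi q$ and $\hx$. Hence, for all $q\in\Ran(Y)$,
\begin{equation}\label{weak}
|q^T\sigma|\le K\tau\,\ub\,\|q\|_Y,\qquad|q^T\nu|\le K\tau\,(\ub+|u|)\,\|q\|_Y .
\end{equation}

\emph{The output error.} We use the classical adjoint argument for superconvergence of functionals; see \cite{PG}. Fix $t$ and a unit vector $\eta\in\R^p$, and solve backward on $[0,t]$:
$$
-\dot q=(I+D)A^Tq,\qquad q(t)=(I+D(t))B\eta .
$$
By Lemma \ref{lem:gram}, $q$ stays in $\Ran(X_-)$ and $\|q(t)\|_{X_-}\le K$. On that space,
$$
\langle\zeta,(I+D)A^T\zeta\rangle_{X_-}\le(\alpha+M_*\chi)\|\zeta\|_{X_-}^2 .
$$
By (\ref{prop}) and (\ref{lin}), it follows that
\begin{equation}\label{adj}
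\|q(s)\|_Y+\|A^Tq(s)\|_Y\le(1+\kappa)\|q(s)\|_{X_-}\le Ke^{-2c(t-s)} .
\end{equation}
Since $D$ is symmetric, (\ref{erreq}) gives $\frac{d}{ds}(q^Te)=(A^Tq)^T\sigma+q^T\nu$. As $e(0)=0$,
\begin{align*}
\eta^T(y(t)-y_r(t))&=(B\eta)^T\sigma(t)+q(t)^Te(t)\\
&=(B\eta)^T\sigma(t)+\int_0^t\big[(A^Tq)^T\sigma+q^T\nu\big]\,ds .
\end{align*}
We have $\|B\eta\|_Y\le1$. So by (\ref{weak}), (\ref{adj}) and (\ref{conv}), the right side is at most $K\tau\,\ub(t)$.
\end{proof}

Given $E$ and $0<\varepsilon\le1/2$, the choice $\tau=\varepsilon/K$ with $K$ large enough yields the bounds announced in the introduction. By Young's inequality, it also gives $\|y-y_r\|_{L^2(0,t)}\le\varepsilon\|u\|_{L^2(0,t)}$ for every $t<T$ and every input of level $E$.

The proofs of (i) and (iii) use only properties (b) and (c) of the weights. They therefore also cover two deterministic choices.
\begin{itemize}
\item All $w_k=1$. If $\lambda_{r+1}(Y)>0$ is the $(r+1)$st largest eigenvalue, take $\tau=\lambda_{r+1}(Y)$. The projected model of \cite{CBG}, with our basis, has order at most $r$ and satisfies $|y-y_r|\le K\lambda_{r+1}(Y)\,\ub$.
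\item $w_k=1$ if $\ell_k>\tau^2$, and $w_k=0$ otherwise. Then (b) is clear. The left side of (c) is at most $M\|v\|_Y^2\|q\|_Y\sum_{\ell_k\le\tau^2}\ell_k^{3/2}$, and this sum is at most $2\tau/\gamma$. This choice retains $m\le2/(\gamma\tau^2)$ elements. When the $C_k$ are coordinate vectors, it has the form of the \textsc{deim} Hamiltonian of \cite{CBG} with a coordinate projector.
\end{itemize}

\subsection{Examples}
We consider the two test problems of \cite{CBG}. After scaling, both have $d=1$, coordinate vectors $C_k$, and element energy $\lambda^{-2}(e^{\lambda\xi}-1-\lambda\xi)$ for a fixed $\lambda>0$. The ladder network has a resistive loss on every state, so it is in regime (D). The Toda lattice, written in terms of stretches and momenta, is damped only in the momenta, so we place it in regime (F).

The exponential law violates (A2) and (A3) at infinity. In both examples the port variables are damped, so $\dot H$ is at most a fixed multiple of $|u|^2$. For $\|u\|_{L^2}^2\le E$, every element argument therefore stays in an interval that is independent of the length of the chain. Holding $h_k''$ constant outside this interval leaves these trajectories unchanged. Theorem \ref{thm:main} applies to the modified laws, with $\mu$ and $M$ depending on $E$ but not on $n$.

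On such networks Algorithm \ref{alg} exploits locality automatically. Suppose that the state variables are the vertices of a graph, that $A$ couples only neighbors, and that each $C_k$ is supported on a clique. Let $\Gamma_j$ be the set of vertices within distance $j$ of the support of $B$. The term $\mathcal M^j(BB^T)$ in the series for $X_\pm$ is supported on $\Gamma_j$ and has trace at most $(1-\gamma)^j$.

Take $\tau\le1$ and $j=\lceil\gamma^{-1}\log(2/(\gamma\tau))\rceil$. Then $Y$ is the sum of a matrix supported on $\Gamma_j$ and a positive semidefinite matrix of trace at most $\tau$. Hence $r\le|\Gamma_j|$. Since $\ell_k\le\tr(C_k^TYC_k)$, the elements that do not meet $\Gamma_j$ contribute at most $\beta$ to $\sum_k\pi_k$. For the two chains, $r$ and the expected value of $m$ are therefore $O(\log\varepsilon^{-1})$. The algebraic bounds in Theorem \ref{thm:main} matter for interconnections with no such locality.

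\section{Lower bounds for reduced models}\label{sec:lower}

To cover surrogates of every kind, we count bits. A \emph{$b$-bit scheme} for a family of networks is a list of $2^b$ arbitrary maps $u\mapsto\widetilde y$, together with an assignment of one of them to each network. The maps need not be passive, and the assignment may use unlimited offline work. The \emph{error} of the scheme is the supremum of $|y(t)-\widetilde y(t)|$ over the family, all $t\ge0$, and all $\|u\|_{L^2}\le1$.

Two networks are \emph{$\delta$-separated} if their outputs differ by at least $\delta$ for some such $t$ and $u$. If a family contains more than $2^b$ pairwise $\delta$-separated networks, then every $b$-bit scheme has error at least $\delta/2$. We will use the Gilbert--Varshamov bound: $\{\pm1\}^N$ contains at least $e^{N/8}$ vectors, any two of which differ in at least $N/4$ places.

The use of orthogonal ridge functions below follows Barron's lower bound \cite{Barron}. The idea that a nonlinear layer can distinguish many orthogonal vectors despite a spectral norm bound appears in \cite{VSS}.

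\subsection{A family of test networks}
Let $p\ge2$, $N=2^p$ and $x=(z,v)\in\R^p\times\R^N$. Take $J=0$, $R=I$ and $Bu=(p^{-1/2}u,0)$. Index the elements by $k\in\{0,1\}^p$. Given an orthogonal projector $\mathsf P$ on $\R^N$ and a number $0<a\le1/2$, put
\begin{equation}\label{law}
C_k=\Big(\frac{k}{\sqrt{2pN}},\ \frac{\mathsf Pe_k}{\sqrt2}\Big),\qquad h_k=\pm h,\qquad h(\xi)=\frac{a}{\Omega^2}\,(\Omega\xi-\sin\Omega\xi),
\end{equation}
where $\Omega=4\pi p^2\sqrt{2N}$. Since $(\sum_k(C_k^Tx)^2)^{1/2}\le(|z|+|v|)/\sqrt2\le|x|$, (A1) holds. Since $h''(\xi)=a\sin\Omega\xi$, (A2) holds with $\mu=1/2$ and (A3) holds with $M=a\Omega$.

In the variable $\zeta=4\pi p^{3/2}z$ we have $\Omega\,C_k^T(z,0)=k\cdot\zeta$. The cube $\zeta\in[-\pi,\pi]^p$ lies in the ball $|z|\le1/(4p)$.

Let $\Phi(z)=\min_vH(z,v)$, with minimizer $v(z)$. The function $\Phi$ vanishes to first order at $0$. Its Hessian is a Schur complement of $\nabla^2H$, and so lies between $\frac12I$ and $2I$.

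\begin{lemma}\label{lem:static}
Let $|z_0|\le1/(4p)$.
\begin{itemize}
\item[(a)] Some input with $\|u\|_{L^2}\le1$ brings the state within $N^{-2}$ of $(z_0,v(z_0))$.
\item[(b)] If two test networks satisfy $|\Phi(z_0)-\widetilde\Phi(z_0)|\ge\delta\ge N^{-2}$, then they are $\delta/(4\sqrt p)$-separated.
\end{itemize}
\end{lemma}

\begin{proof}
For $|f_0|\le1/(2p)$, let $u=\sqrt p\,f_0$ on $[0,4p]$ and $u=0$ afterwards. Then $\|u\|_{L^2}\le1$, and $\dot x=-\nabla H(x)+(f_0,0)$ on $[0,4p]$. The equilibrium is $x_*=(z_*,v(z_*))$ with $\nabla\Phi(z_*)=f_0$, and $|x_*|\le2|f_0|\le1$. By uniform convexity, $|x(4p)-x_*|\le e^{-2p}\le N^{-2}$. Taking $f_0=\nabla\Phi(z_0)$ proves (a).

For (b), the mean value theorem gives a point $z_*$ between $0$ and $z_0$ with $|\nabla\Phi(z_*)-\nabla\widetilde\Phi(z_*)|\ge4p\delta$. Drive both networks with $f_0=\nabla\Phi(z_*)$. Since $\nabla\widetilde\Phi$ is $2$-Lipschitz, their equilibria satisfy $|z_*-\widetilde z_*|\ge2p\delta$. Thus
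$$
|z(4p)-\widetilde z(4p)|\ge2p\delta-2N^{-2}\ge p\delta .
$$
In both networks $\dot z=f_0-\sqrt p\,y$, so the left side is at most $4p^{3/2}\max_{[0,4p]}|y-\widetilde y|$.
\end{proof}

\subsection{Sharpness of the rates and the need for smoothness}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following hold for every sufficiently large integer $b$. All the networks have $d=1$, $O(b)$ states and elements, and $O(\log b)$ ports. They satisfy (A1), (A2) with $\mu=1/2$, and (D) with $\rho=1$.
\begin{itemize}
\item[(a)] There is a network with $M=1$ for which every subspace of dimension $b$ lies at distance at least $c_0/(\sqrt b\,\log^4b)$ from some state reached with $\|u\|_{L^2}\le1$.
\item[(b)] There is a family of networks with $M=1$, differing only in the signs of their element laws, for which every $b$-bit scheme has error at least $c_0/(b\log^7b)$.
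\item[(c)] If $M$ may depend on $b$, there is a family of networks, with one law common to all elements, for which every $b$-bit scheme has error at least $c_0/\log^5b$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $p=\lceil\log_2(8b)\rceil$, so that $8b\le N<16b$. The symbol $\asymp$ hides absolute constants.

For (b), let $\mathsf P=0$, $a=1/\Omega$ and $h_k=\sigma_kh$. Let $\sigma$ range over a Gilbert--Varshamov set, which has more than $2^b$ members. For two of them,
$$
\Omega^3(\Phi-\widetilde\Phi)=\sum_k(\sigma_k-\widetilde\sigma_k)\,(k\cdot\zeta-\sin k\cdot\zeta).
$$
On $[-\pi,\pi]^p$ the functions $\sin k\cdot\zeta$ with $k\ne0$ are orthogonal and have mean square $1/2$. If $k$ has at least two nonzero entries, $\sin k\cdot\zeta$ is also orthogonal to all linear functions. By Bessel's inequality, the mean square of the sum is at least $2(N/4-p-1)\ge N/4$. So Lemma \ref{lem:static}(b) applies with $\delta=\frac12\sqrt N\,\Omega^{-3}\asymp p^{-6}N^{-1}$, which proves (b).

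For (a) and (c), let all $h_k=h$. For $j\in\{0,1\}^p$, let $z_j$ be the point with $\zeta=\pi j$, and let $\psi_j=((-1)^{k\cdot j})_k\in\R^N$. The vectors $\psi_j$ are orthogonal and have length $\sqrt N$. Given a set $\mathcal L\subset\{0,1\}^p\setminus\{0\}$, let $\mathsf P$ project onto the span of $\{\psi_j:j\in\mathcal L\}$. Then $H(z,0)$ does not depend on $\mathcal L$, and
$$
g_j:=\nabla_vH(z_j,0)=\frac{a}{\sqrt2\,\Omega}\,\mathsf P(\psi_0-\psi_j).
$$
Thus $g_j=0$ for $j\notin\mathcal L$. For $j\in\mathcal L$, $g_j$ is a multiple of $\psi_j$ of length $a/(8\pi p^2)$.

For (c), take $a=1/2$. If $j\notin\mathcal L$, convexity gives $\Phi(z_j)=H(z_j,0)$. If $j\in\mathcal L$, the bound $\nabla^2H\preceq2I$ gives $\Phi(z_j)\le H(z_j,0)-|g_j|^2/4$. So Lemma \ref{lem:static}(b) applies, with $\delta\asymp p^{-4}$, to any two of the $2^{N-1}>2^b$ choices of $\mathcal L$.

For (a), take $a=1/\Omega$ and let $\mathcal L$ contain every $j\ne0$. Now $|g_j|\asymp p^{-4}N^{-1/2}$. Since $\|\nabla_v^2H-I\|\le a/2$ and $|v(z_j)|\le2|g_j|$, we have $|v(z_j)+g_j|\le a|g_j|$. The image of the given subspace under $(z,v)\mapsto v$ has dimension at most $b\le(N-1)/2$. Hence one of the $N-1$ orthogonal vectors $g_j$ lies at distance at least $|g_j|/\sqrt2$ from that image. By Lemma \ref{lem:static}(a), some reachable state lies at distance at least $(2^{-1/2}-a)|g_j|-N^{-2}\ge|g_j|/2$ from the subspace.
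\end{proof}

Part (a) shows that the state error $O(r^{-1/2})$ of Theorem \ref{thm:main} is optimal up to logarithms. In part (b) the linear data are common to the family, so a model returned by Algorithm \ref{alg} is determined by $m$ indices and $m$ signs. Any method that spends polylogarithmically many bits on each retained element needs about as many elements, up to logarithms, however it is trained.

Part (c) shows that without (A3), accuracy $\varepsilon$ can require $\exp((c_0/\varepsilon)^{1/5})$ bits, even for a well-conditioned gradient system. The law in that example is $\omega\,\varphi(\xi/\sqrt\omega)$, with $\omega=\Omega^{-2}$ and a fixed entire function $\varphi$. This is how a nonlinearity scales when a continuum is discretized with quadrature weights $\omega$. A mesh-independent analogue of Theorem \ref{thm:main} must therefore use some further structure, such as the geometry of the mesh.

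The exponent in part (b) does not depend on having many ports.

\begin{theorem}\label{thm:oneport}
For every $\eta>0$ there is $c_\eta>0$ with the following property. For every integer $b\ge1$, there is a family of one-port networks for which every $b$-bit scheme has error at least $c_\eta b^{-1-\eta}$. These networks satisfy (A1)--(A3) and (D) with $d=M=1$ and $\mu=\rho=1/2$, and differ only in the signs of their element laws.
\end{theorem}

\begin{proof}
Fix $n\ge2/\eta$. Let $R=\frac12I$ and $B=e_1$, and let $J$ be skew-symmetric and tridiagonal with superdiagonal entries $1/4$. Put $t_0=1/(200\sqrt n)$. The pair $(A,B)$ is controllable. So for some $\varrho\ge1$, depending only on $n$, the linear system reaches every point of $[-\pi/\varrho,\pi/\varrho]^n$ at time $t_0$ with $\|u\|_{L^2}\le1$.

Let $L$ be the least integer with $N=L^n\ge8b$. Index the elements by $k\in\{L+1,\dots,2L\}^n$, and put $\Omega=2\varrho L\sqrt{nN}$ and $C_k=\varrho k/\Omega$. Then $|C_k|^2\le1/N$. Let $h_k=\sigma_kh$, with $h$ as in (\ref{law}), $a=1/\Omega$, and $\sigma$ in a Gilbert--Varshamov set.

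For two members of this family, the difference $G=F-\widetilde F$ is
$$
G(x)=\varrho\,\Omega^{-3}\big(\nabla W(0)-\nabla W(\varrho x)\big),\qquad W(\zeta)=\sum_k(\sigma_k-\widetilde\sigma_k)\sin k\cdot\zeta .
$$
Let $\delta=\varrho\,\Omega^{-3}\|\partial_1W\|_\infty$. By Parseval's identity, $\delta\ge\varrho\,\Omega^{-3}L\sqrt{N/2}=c_nN^{-1-2/n}$, where $c_n>0$ depends only on $n$.

A trigonometric polynomial $\phi$ with frequencies of modulus between $L$ and $2L$ satisfies Bernstein's inequality $\|\phi'\|_\infty\le2L\|\phi\|_\infty$ and Bohr's inequality $\|\phi\|_\infty\le\frac\pi{2L}\|\phi'\|_\infty$ \cite{DL}. Hence $\|\partial_iW\|_\infty\le\pi\|\partial_1W\|_\infty$ for each $i$, and
$$
|G|\le2\pi\sqrt n\,\delta,\qquad|\nabla G_1|\le\Omega\,\delta/\sqrt N .
$$

Since $\partial_1W$ has mean zero, $|G_1|\ge\delta/2$ at some point of the cube. Apply to both networks an input that steers the linear system to that point. Because $|F|\le2\sqrt N\,\Omega^{-2}$, the state $x(t_0)$ misses it by at most $2t_0\sqrt N\,\Omega^{-2}$. This changes $G_1$ by at most $\delta/200$. Gronwall's inequality gives
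$$
|x(t_0)-\widetilde x(t_0)|\le t_0e^{2t_0}\sup|G|\le\delta/30 .
$$
Therefore $|y(t_0)-\widetilde y(t_0)|\ge|G_1(x(t_0))|-2|x(t_0)-\widetilde x(t_0)|\ge\delta/3$. The family has more than $2^b$ members, and $N\le2^{n+3}b$, so the claim follows.
\end{proof}

\section{Conclusions}
For port-Hamiltonian networks satisfying (A1)--(A3), with uniform damping or on a finite horizon, one pair of linear matrix equations gives both a reduction basis and a rule for hyper-reduction. With probability at least $5/8$, the resulting model is passive, is accurate for all inputs of a given level, and has an online cost bounded independently of the size of the network. The rate of state approximation and the amount of information kept about the element laws are optimal up to logarithms. Without the smoothness assumption (A3), no polynomial bound on the size of a surrogate holds uniformly over networks.

The results have limits. Our constants deteriorate as $\rho\to0$ or as $M$, $T$ or $E$ grows, so they are not uniform under mesh refinement or for large persistent inputs. The offline stage still works with matrices of order $n$, and we have not tested the method numerically. The lower bound on the order concerns approximation of the state. It remains open whether output accuracy alone can be reached with a smaller order, or with fewer than $O(\varepsilon^{-2}\log\varepsilon^{-1})$ operations per evaluation for a fixed number of ports.

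\end{document}
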